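# On Non-automatizability of Resolution in PAC-Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of deciding, from incomplete examples, whether a query has a size-$N$ refutation from learnable premises or is satisfied with noticeable probability. For affine distributions with independently masked attributes, Juba solved this problem for resolution in time $N^{O(\log N)}$ [16], and proved it cryptographically hard for Frege systems of sufficiently large constant depth [15]. We bring the hardness down to resolution itself. If Learning with Errors is exponentially hard, the problem solved by Juba's algorithm cannot be solved in time $N^{o(\log N/(\log\log N)^3)}$, even for treelike refutations. With constant accuracy parameters, it still cannot be solved in time $N^{O(\log^{1/4}N)}$. For the narrower notion of learnable premise used in [15], we rule out polynomial time for $k$-DNF resolution with $k=(\log\log N)^3$.

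## 1 Introduction

A reasoner that has access to data need not be told its premises, since it may use whatever rules the data support. Valiant's PAC-Semantics [20] gives this kind of reasoning a precise meaning. Juba [16] showed that data can also speed up the search for a proof. Suppose that examples are uniform over the solutions of an unknown system of parity constraints, and that each attribute is revealed independently with constant probability. Then queries with a size-$N$ resolution refutation can be recognized in time $N^{O(\log N)}$, even if the refutation uses unknown clauses that hold over the distribution.

In a companion paper, Juba [15] showed that stronger systems remain hard over the same distributions. Building on Bonet, Pitassi, and Raz [7] and Bonet et al. [6], he proved this for $\mathrm{TC}^0$-Frege if factoring is hard, and for $\mathrm{AC}^0$-Frege if factoring is subexponentially hard. The second result needs a sufficiently large constant depth. It leaves open the lowest depths, and in particular whether the algorithm for resolution can be made polynomial.

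The later breakthroughs on classical proof search do not answer this question. Atserias and Müller [2] proved that automating resolution is NP-hard, and de Rezende [9] proved a tight conditional lower bound for treelike resolution. These results separate short proofs from long ones, whereas in PAC-Semantics one only has to separate refutable queries from queries that are often true. Arteche, Carenini, and Gray [1] obtained hardness of separating refutable from satisfiable formulas under Learning with Errors (LWE), but again for strong Frege systems.

In this work we prove lower bounds for resolution and for depth-two proofs, under LWE. The two papers of Juba treat premises differently, and we address both formulations. The hardness theorem of [15] admits only premises that are *witnessed* by the partial examples. For exactly that problem, we rule out polynomial time already for $k$-DNF resolution with $k=(\log\log N)^3$ (Theorem 9). The algorithm of [16] also admits clauses that are *valid* over the distribution. For that problem, our main result (Theorem 14) rules out time
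$$N^{o(\log N/(\log\log N)^3)}$$
even for treelike resolution. The exponent in [16] is thus optimal up to a factor of $(\log\log N)^3$. These two theorems assume exponential hardness of LWE. Theorem 14 uses an accuracy parameter $\gamma=N^{-o(1)}$. For constant $\gamma$ we rule out time $N^{O(\log^{1/4}N)}$, and we rule out polynomial time assuming only $2^{n^{1/2+\eta}}$-hardness of LWE (Theorem 16). Our assumptions are not known to be comparable to the hardness of factoring.

The reduction in [15] hides each secret bit in a long parity, following Ishai, Sahai, and Wagner [14]. This does not suffice for resolution: hiding a bit from $T$ examples takes a parity of $\Omega(\log T)$ variables, whose CNF has $T^{\Omega(1)}$ clauses. We instead hide the *location of the premises*. Our query is a fixed CNF, whose validity depends on a bit that is secret-shared among many blocks of variables. The distribution contains short parities, in unknown positions, that equal the coins used for the sharing. A refutation can read these coins cheaply, while an algorithm cannot detect that they are present.

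Two ingredients make this work. The first is a proof that a noiseless sparse parity is pseudorandom under independent masking. It builds on the reductions from LWE to its sparse-secret variants [11, 12], and is close in spirit to Vardi's recent LWE-based hardness of learning juntas [21]. The additional difficulty here is to produce a distribution that is exactly affine, with exactly independent masks. The second ingredient, needed for constant $\gamma$, is a linear secret sharing scheme whose secret can be read off by a narrow CNF with arbitrarily small constant error. Reconstruction by such simple formulas was studied by Bogdanov et al. for general sources [5] and for affine and other simple sources [4].

## 2 Preliminaries

Logarithms are base two. Throughout, $\mu,\epsilon\in(0,1)$ are arbitrary fixed rational constants, on which the $O(\cdot)$ notation may depend.

### 2.1 PAC-Semantics

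**Definition 1 (Validity and affine distributions)** *A formula is* $p$-valid *under a distribution $D$ if an assignment drawn from $D$ satisfies it with probability at least $p$. The distribution is* affine *if it is uniform over a nonempty affine subspace of the assignments, viewed as vectors over $\mathbb F_2$.*

The projection of an affine distribution to a subset of its variables is again affine.

### 2.2 Model of partial information

**Definition 2 (Masking and witnessing)** *An example from $M_\mu(D)$ is obtained by drawing an assignment from $D$ and revealing each entry independently with probability $\mu$. The other entries are replaced by $*$. A formula is* witnessed *by the example if it simplifies to true when the revealed values are substituted. For a CNF, this means that every clause has a revealed true literal.*

**Definition 3 (PAC-automatizability)** *An algorithm is given a query $\varphi$, a gap $0<\gamma\le\min\{\epsilon,1-\epsilon\}$, and examples from $M_\mu(D)$ for an unknown affine $D$. It is also given a number $N$ that bounds the size of $\varphi$ and the number of variables. With probability at least $2/3$, it must*

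- *accept if $\varphi$ is $(\epsilon+\gamma)$-valid, and*
- *reject if $\varphi\wedge\psi_0\wedge\psi_1$ has a refutation of size at most $N$, for some permitted $\psi_0$ and some $\psi_1$ that is witnessed with probability at least $1-\epsilon+\gamma$.*

*If only the empty $\psi_0$ is permitted, the algorithm* PAC-automatizes *the proof system. If $\psi_0$ may be any set of $1$-valid clauses, it PAC-automatizes the system* with valid premises.

The first version is Definition 6 of [15], for affine distributions, the process $M_\mu$, and failure probability $1/3$. The second is solved by the following theorem, which even tolerates clauses in $\psi_0$ that are very rarely false.

**Theorem 4 (Juba [16, Theorem 1])** *Resolution is PAC-automatizable with valid premises in time $N^{O(\log(N/\gamma))}$.*

### 2.3 Resolution and $k$-DNF resolution

In $k$-DNF resolution, or $\mathrm{Res}(k)$ [17], a line is a disjunction of terms, each having at most $k$ literals. A query is a conjunction of such lines. The system has the axioms $x\vee\neg x$, weakening, $\wedge$-introduction, and the cut rule: from $A\vee(l_1\wedge\dots\wedge l_j)$ and $A'\vee\neg l_1\vee\dots\vee\neg l_j$, infer $A\vee A'$. Resolution is the case $k=1$. Size counts symbols. A refutation is *treelike* if each derived line is used at most once.

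We use two standard facts. First, suppose that the path to every leaf of an $S$-node decision tree falsifies some clause of $F$. Then $F$ has a treelike resolution refutation with $O(S)$ clauses, none wider than the depth of the tree. Second, a clause implied by a CNF, with $v$ variables in all, can be derived from it in $2^{O(v)}$ steps.

#### 2.3.1 Substitutions

Given a CNF $F$, assign $k$ fresh variables to each variable $x$. Let $Q_{x,b}$ be the DNF with one term for each assignment of parity $b$ to these variables. Replacing $x$ by $Q_{x,1}$ and $\neg x$ by $Q_{x,0}$ turns $F$ into a conjunction of $k$-DNFs, denoted $F^{\oplus k}$.

**Proposition 5** *If $F$ has a resolution refutation of size $S$, then $F^{\oplus k}$ has a $\mathrm{Res}(k)$ refutation of size $\mathrm{poly}(S)\,2^{O(k)}$.*

**Proof:** It suffices to derive $A\vee A'$ from $A\vee Q_{x,1}$ and $A'\vee Q_{x,0}$ in $2^{O(k)}$ steps. A cut with a weakened axiom replaces a term by any one of its literals. Fix a term $E$ of $Q_{x,1}$. Each term of $Q_{x,0}$ contains the negation of a literal of $E$, so we can derive $A'\vee\neg E$. Using these lines, cut the terms $E$ out of $A\vee Q_{x,1}$ one at a time. ■

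### 2.4 The LWE assumption and propositional encoding

For each dimension $n$, fix an efficiently samplable distribution $\chi$ on the integers in $[-B,B]$, where $B\ge1$, and a prime $q$ with $32nB\le q\le n^{O(1)}$.

**Definition 6 (Learning with Errors [19])** *The LWE oracle chooses a uniform $\sigma\in\mathbb Z_q^n$ once. It then returns independent samples $(a,\langle a,\sigma\rangle+e)$, with $a$ uniform in $\mathbb Z_q^n$ and $e$ drawn from $\chi$. The uniform oracle returns uniform pairs. LWE is* $H(n)$-hard *if no randomized algorithm running in time $H(n)$ distinguishes the oracles with advantage $1/H(n)$ for all large $n$. It is* exponentially hard *if it is $2^{\alpha n}$-hard for some constant $\alpha>0$.*

Hardness for any one such choice of $q$ and $\chi$ suffices. For example, one may take $q\approx n^3$ and a rounded Gaussian of standard deviation $\sqrt n$, truncated at $B=n^{3/2}$. The truncation removes mass $2^{-\Omega(n^2)}$. This is the parameter range of Regev's reduction from worst-case lattice problems [19], and the best known attacks take time $2^{\Theta(n)}$.

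For an integer $1\le h\le n$, we always write
$$M=\lceil(2q)^{2n/h}\rceil,\qquad\text{so that}\qquad \log M=O\!\left(\frac{n\log n}{h}\right).$$
A *transversal* is a subset of $[h]\times[M]$ with exactly one element in each group $\{g\}\times[M]$.

**Proposition 7** *Let $n'\le2n$. Let $H$ be a uniform matrix with rows $H_i\in\mathbb Z_q^{n'}$ for $i\in[h]\times[M]$, and let $J$ be a uniform transversal. Then $(H,\sum_{i\in J}H_i)$ is within statistical distance $2^{-n}$ of uniform.*

**Proof:** Two distinct transversals have equal sums with probability $q^{-n'}$. The leftover hash lemma [13] therefore bounds the distance by $\frac12\sqrt{q^{n'}/M^h}\le2^{-n}$. ■

Our first theorem uses the following encoding. Take samples $(a_i,b_i)$ indexed by $i\in\{0\}\cup([h]\times[M])$, and an integer $m\ge1$. A *logical bit* is the parity of $m$ variables of its own. A *register* consists of $\lceil\log q\rceil$ logical bits, read as an integer modulo $q$. We use registers $\sigma_1,\dots,\sigma_n$ and $u_{i,j}$ for $0\le j\le n$, subject to the constraints
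$$u_{i,0}=0,\qquad u_{i,j}=u_{i,j-1}+a_{i,j}\sigma_j,\qquad b_i-u_{i,n}\in[-B,B]\pmod q .$$
The CNF $F$ has one clause for each violating assignment to the variables of each constraint. It has size $hMn\,2^{O(m\log q)}$, and it is satisfiable whenever the samples come from the LWE oracle.

## 3 Cryptographic non-automatizability of resolution systems

We start with the result that needs no premises. The refutation below formalizes the usual attack on noisy linear equations by a short dependency among the samples, as in Blum, Kalai, and Wasserman [3]. A refutation can use the dependency without having to find it.

**Lemma 8** *If the samples are uniform, then with probability at least $1-2^{-n}$ the formula $F$ has a resolution refutation of size $n\,2^{O(hm\log q)}$.*

**Proof:** Apply Proposition 7 with $n'=n+1$. With the stated probability, some transversal $J$ satisfies
$$\sum_{i\in J}a_i=a_0,\qquad \sum_{i\in J}b_i=b_0+\lfloor q/2\rfloor .$$
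Let $\Phi_j$ be a CNF for $\sum_{i\in J}u_{i,j}=u_{0,j}$, over the variables of these registers. The initial constraints imply $\Phi_0$. The $j$th update constraints for $J\cup\{0\}$, together with $\Phi_{j-1}$, imply $\Phi_j$. Finally, $\Phi_n$ contradicts the last constraints, since together they would put $\lfloor q/2\rfloor$ within $(h+1)B\le q/16$ of zero. Each of these $n+2$ implications involves $O(h)$ registers, and so has a derivation of size $2^{O(hm\log q)}$. ■

**Theorem 9** *Suppose that LWE is exponentially hard, and fix any constant gap $\gamma$. Then $\mathrm{Res}((\log\log N)^3)$ is not PAC-automatizable in polynomial time, and $\mathrm{Res}(\log N)$ is not PAC-automatizable in time $N^{o(\sqrt{\log N}/\log\log N)}$. This holds even for queries that are either $1$-valid or refutable without premises.*

**Proof:** For $h\le\sqrt n$, put $k=h^2$ and choose $m=O(n/k)$ with $\mu^{mk}\le2^{-n}$. The query is $F^{\oplus k}$. Its size, and the size of the refutation given by Lemma 8 and Proposition 5, are at most $2^{O((n\log n)/h+h^2)}$.

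For the first claim, take $h=\lceil\log^{1.2}n\rceil$ and $\log N=\lceil n/\log^{0.1}n\rceil$. Then $k\le(\log\log N)^3$ for large $n$. For the second, take $h=\lceil(n\log n)^{1/3}\rceil$ and $\log N=Ck$ for a large constant $C$. In both cases $N$ bounds the sizes above, and both $N$ and the supposed running time $T$ are $2^{o(n)}$.

Run the supposed algorithm on $F^{\oplus k}$ with masked uniform examples. If the oracle is uniform, the algorithm rejects with probability at least $2/3-2^{-n}$, since the uniform distribution is affine.

If the oracle is the LWE oracle, fix values of the logical bits that satisfy the constraints. Each logical bit is now a parity of $mk$ variables. Let $D$ be uniform over the assignments that give these parities the fixed values. Then $D$ is affine, and the query is $1$-valid under $D$. As in [15], an example from $M_\mu(D)$ is distributed as a masked uniform example unless some parity is entirely revealed. Over $T$ examples, this has probability at most $TN2^{-n}=o(1)$. So the algorithm accepts with probability at least $2/3-o(1)$. We have distinguished the oracles in time $2^{o(n)}$. ■

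We now pass to resolution, in two stages. The first gives a nearly tight bound for a small gap, and the second handles constant gaps. Both need parities that are hard to detect in masked examples.

Put $\theta=\lfloor q/(16h)\rfloor$ and $p=2\theta/q$, so that $1/(16h)\le p\le1/(8h)$. For a transversal $J$, the source $\mathrm{Par}_J$ draws a uniform $y\in\mathbb F_2^{[h]\times[M]}$ and reveals each entry independently with probability $p$. It also outputs the *label* $\bigoplus_{i\in J}y_i$, which is never masked. The source $\mathrm{Null}$ is the same, except that its label is an independent uniform bit.

**Lemma 10** *Suppose that an algorithm running in time $T\ge hM$ accepts $\mathrm{Null}$ with probability at least $\Delta$ more than it accepts $\mathrm{Par}_J$, where $J$ is chosen uniformly once. Then the oracles of Definition 6 can be distinguished in time $\mathrm{poly}(T,n)$ with advantage $(\Delta-2^{2-n})/(2T)$.*

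**Proof:** Let $n'=n+h$. We define four sources of pairs $(a,b)\in\mathbb Z_q^{[h]\times[M]}\times\mathbb Z_q$. In every sample, the errors $e_i$ and $e_0$ are fresh draws from $\chi$, and $v$ is a fresh uniform vector in $\mathbb Z_q^{n'}$.

- $R_0$ outputs uniform pairs.
- $R_1$ fixes a uniform matrix $H$ and a uniform $u\in\mathbb Z_q^{n'}$, and outputs $(Hv+e,\langle u,v\rangle+e_0)$.
- $R_2$ is the same as $R_1$, except that $u=\sum_{i\in J}H_i$ for a uniform transversal $J$.
- $R_3$ fixes a uniform transversal $J$, and outputs a uniform $a$, independent of the errors, together with
$$b=\sum_{i\in J}(a_i-e_i)+e_0.\tag{1}$$

Equation (1) also holds in $R_2$.

*Rounding.* Replace $a_i$ by $y\in\{0,1\}$ if $a_i\in y\lfloor q/2\rfloor+\{0,\dots,\theta-1\}$, and by $*$ if there is no such $y$. Replace $b$ by the label $y$ if $b$ is within $q/5$ of $y\lfloor q/2\rfloor$ modulo $q$, and by a fair coin if there is no such $y$. The two windows for $b$ are disjoint and of equal size. Hence rounding turns $R_0$ into $\mathrm{Null}$.

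We claim that it turns $R_3$ into exactly $\mathrm{Par}_J$. The rounded entries have the right distribution, and those outside $J$ are independent of everything else. For $\rho\in\{0,1,*\}^J$, let $f(\rho)$ be the expectation of $(-1)^{\text{label}}$ given that the entries in $J$ round to $\rho$.

Suppose first that $\rho$ has no stars and has parity $y$. Since $2\lfloor q/2\rfloor\equiv-1$, the distance from $b$ to $y\lfloor q/2\rfloor$ is at most
$$h/2+h\theta+(h+1)B\le q/64+q/16+q/16<q/5 .$$
So the label is $y$, as required.

Next, for any $i\in J$, the value $b$ is uniform given all entries of $a$ other than $a_i$. Thus, for every $\rho$,
$$\tfrac p2 f(\rho^{i\leftarrow0})+\tfrac p2 f(\rho^{i\leftarrow1})+(1-p)f(\rho^{i\leftarrow *})=0 .$$
If there are no stars outside position $i$, the first two terms cancel. So $f$ vanishes on strings with one star. By induction on the number of stars, the same equation shows that $f$ vanishes on every string with a star. The label is therefore uniform in these cases, which proves the claim.

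*Embedding an oracle.* Take any index set for the rows of $H$, with a distinguished subset $J$ of size $h$. Let $H$ be uniform subject to the rows $H_J$ being linearly independent. We show how to generate

- $(H,\ Hv+e,\ e_J)$ from the LWE oracle, and
- $(H,\ a,\ e_J)$, with $a$ uniform and all three parts independent, from the uniform oracle.

This is the change of basis used for errorless samples by Brakerski et al. [8]. Choose $H_J$ uniformly of full rank, and complete it to a basis of $\mathbb Z_q^{n'}$ by the rows of an $n\times n'$ matrix $W$. Choose a uniform $v'\in\mathbb Z_q^h$ and errors $e_J$, and put $a_J=v'+e_J$. For every other row $i$, take an oracle sample $(\xi,\zeta)$ and a uniform $\xi'\in\mathbb Z_q^h$, and put
$$H_i=\xi'H_J+\xi W,\qquad a_i=\langle\xi',v'\rangle+\zeta .$$
These rows are uniform and independent. If the oracle has secret $\sigma$, then $a=Hv+e$ for the unique $v$ with $H_Jv=v'$ and $Wv=\sigma$. This $v$ is uniform and independent of $H$ and $e$. If the oracle is uniform, then $a$ is uniform and independent of $H$ and $e_J$.

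*Hybrids.* By Proposition 7, replacing $R_1$ by $R_2$ changes the acceptance probability by at most $2^{-n}$, however many samples are drawn. Condition $R_2$ on $H_J$ having full rank, and condition $R_1$ on the same event for some fixed set of $h$ rows. Each conditioning costs at most $q^{-n}\le 2^{-n}$.

Now pass from $R_0$ to $R_1$, and from $R_2$ to $R_3$, by changing one of the at most $T$ samples at a time. In each of these $2T$ steps, the embedding supplies the sample being changed. For $R_0$ and $R_1$, treat $u$ as an extra row and discard $e_J$. For $R_2$ and $R_3$, choose $J$ and $e_0$ and compute $b$ by (1). All other samples can be generated directly, because the embedding outputs the matrix.

The $2T$ signed differences in acceptance probability sum to at least $\Delta-3\cdot2^{-n}$. Choosing a step at random, and orienting the answer according to that step, gives the stated advantage. ■

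Our queries will come from secret sharing schemes of the following kind.

**Definition 11 (Alarm scheme)** *An* alarm scheme *consists of affine maps $V_1,\dots,V_P:\mathbb F_2\times\mathbb F_2^r\to\mathbb F_2^c$. For a secret $z\in\mathbb F_2$ and coins $s\in\mathbb F_2^r$, party $i$ has the* view *$V_i(z,s)$. It* raises an alarm *if this view is zero. The scheme has*

- threshold $t$ *if, for uniform $s$, the joint distribution of any fewer than $t$ views does not depend on $z$;*
- search depth $d$ *if a decision tree of depth $d$ on the bits of $s$ always finds a party that raises an alarm on $(0,s)$;*
- quiet probability $\beta$ *if, for uniform $s$, no party raises an alarm on $(1,s)$ with probability at least $\beta$.*

We also need the Gilbert–Varshamov bound in the following form.

**Proposition 12** *For $w\ge6c$, one can construct in time $2^{O(w)}$ a $c\times w$ matrix $G$ over $\mathbb F_2$ such that $vG$ has weight greater than $w/4$ for every $v\ne0$.*

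**Proof:** Choose each row at distance greater than $w/4$ from the span of the previous rows. A ball of radius $w/4$ has at most $2^{0.82w}$ points, and $2^c\,2^{0.82w}<2^w$, so such a row exists. ■

**Lemma 13** *Let $h\le n$ and $\lambda=o(n)$. Suppose that an alarm scheme with the parameters above can be constructed in time $2^{O(\lambda)}$, and that*
$$\log P,\quad \log r,\quad c,\quad dh\log(2h),\quad (n\log n)/h\qquad\text{are all }O(\lambda).\tag{2}$$
*Then there are a CNF $\varphi$, constructible in time $2^{O(\lambda)}$, an affine distribution $D_1$, and a family of affine distributions $D^{\mathbf J}$, all on $2^{O(\lambda)}$ variables, with the following properties.*

1. *$\varphi$ is $\beta$-valid under $D_1$.*
2. *For every $\mathbf J$, there is a decision tree of depth $O(\lambda)$ in which each path falsifies either a clause of $\varphi$ or a clause that is $1$-valid under $D^{\mathbf J}$.*
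3. *Suppose that an algorithm running in time $T\le2^{\lambda t}/12$ accepts $M_\mu(D_1)$ with probability at least $2/3$, and accepts every $M_\mu(D^{\mathbf J})$ with probability at most $1/3$. Then LWE is not $(T2^\lambda)^{C}$-hard, for some constant $C$.*

**Proof:** Choose $w=O(\lambda)$ with $w\ge6c$ and $P2^c\mu^{w/4}\le2^{-\lambda}$, and take $G$ from Proposition 12. Choose $\ell=O(\log(2h))$ with $\mu^\ell\le p$.

For each party $i$ there is a *block* $x_i$ of $w$ variables. For each coin $j\le r$ there is a *pool*, made of cells indexed by $[h]\times[M]$. A cell has $\ell$ variables, and its value is their parity. The query is
$$\varphi=\bigwedge_{i\le P}[Gx_i\ne0],$$
written with at most $P2^w$ clauses of width $w$.

For $z\in\{0,1\}$, the distribution $D_z$ draws uniform coins $s$, and then draws each $x_i$ independently and uniformly subject to $Gx_i=V_i(z,s)$. Its pools are uniform and independent of the blocks.

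For a tuple $\mathbf J=(J_1,\dots,J_r)$ of transversals, $D^{\mathbf J}$ first draws uniform pools. It sets $s_j$ to the parity of the values of the cells $J_j$ in pool $j$. It then draws each $x_i$ uniformly subject to $Gx_i=V_i(0,s)$. Since $G$ has full row rank, all these distributions are affine. Property 1 is immediate.

For property 2, follow the search tree of the scheme. When it asks for $s_j$, read the $h\ell$ variables of the cells $J_j$ in pool $j$. When it names a party $i$, read $x_i$. The depth is at most $dh\ell+w=O(\lambda)$. If $Gx_i=0$, the path falsifies a clause of $\varphi$. Otherwise the path has probability zero under $D^{\mathbf J}$, so its negation is a $1$-valid clause.

For property 3, we first compare $D_1$ with $D_0$. Call a block *exposed* if its revealed positions contain the support of $vG$ for some $v\neq0$. Blocks are exposed independently, each with probability at most $2^c\mu^{w/4}$. So $t$ or more blocks are exposed with probability at most $(P2^c\mu^{w/4})^t\le2^{-\lambda t}$.

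In a block that is not exposed, the revealed coordinates and the rows of $G$ are linearly independent forms. The revealed bits are then uniform, whatever the party's view. Hence, for any mask that exposes fewer than $t$ blocks, the example has the same distribution under $D_0$ and $D_1$. It follows that the algorithm accepts $M_\mu(D_0)$ with probability at least $2/3-1/12$.

We next compare $D_0$ with $D^{\mathbf J}$. Given one sample from each of $r$ sources, each either $\mathrm{Null}$ or some $\mathrm{Par}_J$, we build an example as follows. Use the $r$ labels as the coins $s$, draw the blocks for $z=0$, and mask them. Each entry of the $j$th sample yields one cell of pool $j$:

- If the entry is revealed, then with probability $\mu^\ell/p$ output $\ell$ revealed bits, uniform subject to their parity being the entry.
- In all remaining cases, draw a mask for the cell conditioned on hiding at least one variable, and fill the revealed positions with uniform bits.

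A cell is entirely revealed with probability $\mu^\ell$, independently of its value. Also, any proper subset of its variables is uniform given its value. So the example is distributed exactly as $M_\mu(D_0)$ if all the sources are $\mathrm{Null}$, and exactly as $M_\mu(D^{\mathbf J})$ if they are $\mathrm{Par}_{J_1},\dots,\mathrm{Par}_{J_r}$.

The acceptance probabilities in these two cases differ by at least $1/4$. Take $\mathbf J$ uniform and change the sources one at a time. A random one of these $r$ steps distinguishes $\mathrm{Null}$ from $\mathrm{Par}_J$ in time $T2^{O(\lambda)}$, with advantage $\Delta=1/(4r)\geq 2^{-O(\lambda)}$. Since $\lambda=o(n)$, Lemma 10 completes the proof. ■

For the first stage, we share the secret as a parity. The resulting query resembles Mansour's example of a DNF that is hard to fool by limited independence (see [18]). We use the partial sums of the shares as the coins, so that an alarm can be found by binary search.

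**Theorem 14** *If LWE is exponentially hard, then treelike resolution is not PAC-automatizable with valid premises in time $N^{o(\log N/(\log\log N)^3)}$, even on inputs with $\gamma\ge1/N$.*

**Proof:** Put
$$h=\lceil\sqrt{n/\log n}\,\rceil,\qquad \lambda=\lceil\sqrt{n\log^3n}\,\rceil,\qquad t=\lceil n/\lambda\rceil .$$
The scheme has coins $s_1,\dots,s_{t-1}$. Setting $s_0=0$ and $s_t=1+z$, we give party $i\in[t]$ the one-bit view $1+s_{i-1}+s_i$.

Any $t-1$ views are uniform, so the threshold is $t$. If $z=0$, then $s_0\ne s_t$, and binary search finds an $i$ with $s_{i-1}\ne s_i$. So the search depth is $\lceil\log t\rceil$. If $z=1$, no alarm is raised when all the coins are zero. So we may take $\beta=2^{1-t}$. Condition (2) holds, and we apply Lemma 13.

Since $\beta$ is smaller than the fixed constant $\epsilon$, we pad the query. Let $\gamma=2^{-g}$ be the largest power of two that is at most $(1-\epsilon)\beta/4$. For large $n$, choose a set $A\subseteq\{0,1\}^g$ of density $\kappa\in[\epsilon-3\gamma,\epsilon-2\gamma]$. Choose $K=O(g)$ with $g(1-\mu)^K\le\gamma$. Extend each distribution by $K$ identical copies of an independent uniform string $\tau\in\{0,1\}^g$. The distributions remain affine, and we can generate the new part of an example ourselves.

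The new query $\varphi'$ has the clause $[\tau\ne\alpha]\vee E$ for every $\alpha\notin A$ and every clause $E$ of $\varphi$, where $\tau$ is read from the first copy. Under $D_1$, its validity is at least
$$\kappa+(1-\kappa)\beta\ \ge\ \epsilon-3\gamma+(1-\epsilon)\beta\ \ge\ \epsilon+\gamma .$$

Let $\psi_1$ have, for each $\alpha\in A$, the clause saying that some bit of some copy differs from $\alpha$. This CNF is witnessed whenever $\tau\notin A$ and each of the $g$ positions is revealed in some copy. That event has probability at least $1-\kappa-\gamma\ge1-\epsilon+\gamma$.

To refute $\varphi'$ under $D^{\mathbf J}$, read the first copy of $\tau$. If it lies outside $A$, continue with the tree from Lemma 13. If it lies in $A$, read the other copies one variable at a time, stopping at the first disagreement with the first copy. A disagreement falsifies a $1$-valid clause of width two. If there is none, a clause of $\psi_1$ is falsified. Since $g=O(t)=o(\lambda)$, this gives a treelike refutation of size $2^{O(\lambda)}$.

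Take $N=2^{C'\lambda}$ for a large constant $C'$. Then $\gamma=N^{-o(1)}$ and $\log^2N/(\log\log N)^3=\Theta(n)$. The supposed algorithm therefore runs in time $T=2^{o(n)}\le2^{\lambda t}/12$. It must accept under $D_1$ and reject under every $D^{\mathbf J}$. By property 3, LWE is not exponentially hard. ■

For the second stage we need a quiet probability close to one. A single party raises an alarm with the same probability for both secrets. So the alarms for $z=1$ must be concentrated on a rare event, on which very many of them occur together. This is the principle behind the Hamming-code strategy in Ebert's hat game [10]. We achieve it for large thresholds by a recursion.

**Lemma 15** *Fix $\beta<1$. For every $L\ge1$ there is an alarm scheme with threshold $2^L$ and quiet probability $\beta$, in which $\log P$, $\log r$, $c$, and $d$ are all $O(6^L)$. It can be constructed in time $2^{O(6^L)}$.*

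**Proof:** Put $c_j=6^jc_0$, where the integer constant $c_0$ is large enough that $\sum_{j\ge0}2^{-0.3c_j}\le1-\beta$. Let $G_j$ be a $c_j\times c_{j+1}$ matrix from Proposition 12.

Form a tree of depth $L$ in which a node $\pi$ at depth $j<L$ has a child $\pi y$ for every $y\in\mathbb F_2^{c_{j+1}}$. There are at most $2^{1.2c_j}$ nodes at depth $j$. Each internal node $\pi$ at depth $j$ has its own coins $s_\pi\in\mathbb F_2^{c_{j+1}}$. The root has the view $(z,0,\dots,0)\in\mathbb F_2^{c_0}$, and the other views are defined by
$$v_{\pi y}=s_\pi+y+y\odot(v_\pi G_j),$$
where $\odot$ is the coordinatewise product. The parties are the leaves. At each node $y$ is a constant, so every view is affine in the secret and the coins. The bounds on $P$, $r$, $c$, and the construction time follow.

*Search depth.* If $z=0$, the root has view zero. If $v_\pi=0$, then the child with $y=s_\pi$ also has view zero. Following these children reads $c_1+\dots+c_L\le1.2c_L$ coins and ends at an alarm.

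*Quiet probability.* If $z=1$, the root has a nonzero view. An alarm then requires a node $\pi$, at some depth $j$, that has a nonzero view and a child with view zero. At every coordinate where $v_\pi G_j$ equals $1$, the view of every child agrees with $s_\pi$. There are more than $1.5c_j$ such coordinates, and $s_\pi$ is independent of $v_\pi$. So this happens at $\pi$ with probability at most $2^{-1.5c_j}$. A union bound over all nodes gives $\sum_j2^{1.2c_j-1.5c_j}\le1-\beta$.

*Threshold.* Fix the view of a node $\pi$ of height $i$ arbitrarily, and draw the coins in its subtree. We show by induction on $i$ that the views of any fewer than $2^i$ leaves below $\pi$ have a distribution that does not depend on the fixed view.

For $i=0$ the set of leaves is empty. For $i>0$, at most one child has $2^{i-1}$ or more of the chosen leaves below it. Given $s_\pi$, the subtrees of the children are independent. By induction, every other child contributes a fixed distribution, regardless of its view. The view of the exceptional child, if there is one, is $s_\pi$ plus a constant. It is therefore uniform whatever $v_\pi$ is, which completes the induction. ■

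**Theorem 16** *Fix a constant gap $\gamma$ with $\epsilon+\gamma<1$.*

1. *If LWE is $2^{n^{0.98}}$-hard, then treelike resolution is not PAC-automatizable with valid premises in time $N^{O(\log^{1/4}N)}$.*
2. *If LWE is $2^{n^{1/2+\eta}}$-hard for some $0<\eta<1/2$, then it is not PAC-automatizable with valid premises in polynomial time.*

*Both statements hold even when $\psi_1$ is empty and all clauses of the query and the refutation have width $O(\log N)$.*

**Proof:** Use Lemma 15 with $\beta=\epsilon+\gamma$ and $t=2^L$, noting that $6^L\le t^{2.59}$. Provided that (2) holds, Lemma 13 gives a query $\varphi$ and a bound $N=2^{\Theta(\lambda)}$ for which the algorithm must accept under $D_1$ and reject under every $D^{\mathbf J}$. All the clauses have width $O(\lambda)$. It remains to choose the parameters.

For the first statement, take $t=\Theta(n^{0.21})$, $h=\lceil n^{0.23}\rceil$, and $\lambda=\lceil n^{0.78}\rceil$. Then $6^Lh\log(2h)=O(n^{0.774}\log n)$ and $(n\log n)/h=O(n^{0.77}\log n)$, so (2) holds. The supposed running time satisfies $\log T=O(\lambda^{5/4})=O(n^{0.975})$, whereas $\lambda t=\Theta(n^{0.99})$. Property 3 now contradicts $2^{n^{0.98}}$-hardness.

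For the second, take $t=\Theta(n^{\eta/6})$, $h=\lceil\sqrt n\,\rceil$, and $\lambda=\lceil n^{(1+\eta)/2}\rceil$. Condition (2) holds because $2.59/6<1/2$. A polynomial running time is $2^{O(\lambda)}$, which is eventually below $2^{\lambda t}/12$. Since $\lambda=o(n^{1/2+\eta})$, property 3 again gives a contradiction. ■

## 4 Discussion and open directions

Under exponential hardness of LWE, Theorems 4 and 14 determine the complexity of PAC-automatizing resolution with valid premises. For $\gamma\ge1/N$ it is $N^{(\log N)^{1-o(1)}}$, for both treelike and general refutations. The valid premises in our instances have logarithmic width, so each can be tested to inverse-polynomial accuracy from polynomially many examples. The difficulty lies in finding out which premises to test.

The main remaining question is whether resolution is PAC-automatizable in polynomial time when only witnessed premises are allowed. Theorems 14 and 16 do not settle this, because the conjunction of their valid premises need not be witnessed. Theorem 9 does apply to that formulation, but it needs terms of width $\mathrm{poly}(\log\log N)$.

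It is also open whether the exponent $\log^{1/4}N$ for constant gaps can be raised to nearly $\log N$. Alarm schemes with fewer parties and smaller search depth would improve it through Lemma 13. A tight bound by this method would appear to need, in addition, a cheaper way to hide many coins at once.
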